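# Sharp Nonlinearity Thresholds For Unscented Kalman Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Unscented Kalman inversion (UKI), introduced by Huang, Schneider and Stuart, solves an inverse problem by filtering a random walk against repeated copies of the data. Its sigma points lie along the columns of the Cholesky factor of the covariance. For a linear forward map, every other square root gives the same iterates. We ask how much nonlinearity the method tolerates, and whether the square root then matters.

Nonlinearity is measured relative to a linear map with $N$ parameters and condition number $\kappa$. For the Cholesky factor, the threshold for global convergence has exact order $(N\kappa)^{-1/2}$, and the same holds for the symmetric root. This is the worst order possible for any square root. The best order possible for a deterministic, time-independent rule based on the covariance and the previous Gauss–Newton matrix is $N^{-1/2}$. It is attained by an affine invariant rule that needs no extra forward evaluations. After a short calibration, UKI with this rule and the discrepancy principle is an order-optimal regularization method under Hölder source conditions. Its iteration count is the square root of the count without evolution noise. The convergence results for UKI require no derivative of the forward map.

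## 1. Introduction

### 1.1 Overview

We wish to recover $\theta^\dagger\in\mathbb R^N$ from data

$$y=\mathcal G(\theta^\dagger)+\eta\in\mathbb R^{N_y},\qquad |\eta|\le\delta. \tag{1}$$

Huang, Schneider and Stuart [1] embed (1) in a stochastic dynamical system. When their regularization parameter $\alpha$ equals one, as in their Hilbert matrix and climate examples, the system is

$$\theta_{n}=\theta_{n-1}+\omega_{n},\qquad y_{n}=\mathcal G(\theta_{n})+\nu_{n},\qquad \omega_n\sim\mathcal N(0,\Sigma_\omega),\quad \nu_n\sim\mathcal N(0,\Sigma_\nu). \tag{2}$$

UKI applies a modified unscented Kalman filter to (2) with $y_n\equiv y$. The choice $\Sigma_\omega\succ0$ gives exponential convergence for linear problems [1, Theorem 1]. It also prevents the sigma points from collapsing, so the divided differences that UKI uses do not become derivatives.

The Gaussian algorithm from which UKI is derived is affine invariant [1, Proposition 1]. UKI itself is not, because the Cholesky factor depends on the coordinates. We determine what this costs for forward maps satisfying

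$$|\mathcal G(\theta)-\mathcal G(\theta')-G(\theta-\theta')|\le\varepsilon\,|G(\theta-\theta')|\qquad\text{for all }\theta,\theta'. \tag{3}$$

Here $G$ is an injective matrix, unknown to the algorithm, with condition number at most $\kappa$. The number $\varepsilon$ is unchanged by affine changes of the parameter. Thus (3) separates nonlinearity from ill-conditioning.

### 1.2 Our Contributions

- We show that the UKI of [1] converges globally if $\varepsilon\le 1/(100\sqrt{N\kappa})$. For $N\ge4$ it can diverge exponentially, with exact data, at $\varepsilon=50/\sqrt{N\kappa}$. Both statements also hold for the symmetric root.
- We show that a *conjugate* root raises the threshold to order $N^{-1/2}$ for every $\kappa$, and that no square root rule in the sense of Definition 1 does better.
- We show that the familiar eigenvector root also removes the dependence on $\kappa$.
- We prove order-optimal error bounds, with an accelerated iteration count, for the calibrated conjugate root with early stopping. Their constants do not depend on $N$ or $\kappa$.

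Section 2 defines the algorithms and Section 3 states the thresholds. Section 4 treats early stopping, and Section 5 gives an explicit example. The remaining proofs are collected in Appendix A.

### 1.3 Literature Review

The convergence theorems for UKI in [1, 2, 3] concern linear forward maps. For nonlinear bijections, [2] identifies the fixed points of the extended Kalman version and treats UKI by analogy. The Cholesky factor remains the standard choice in recent benchmarks [4].

For ensemble Kalman inversion, Chada and Tong [5] prove nonlinear convergence with a Tikhonov term. They assume two bounded derivatives and use a collapsing ensemble. Iglesias [6] develops a version with early stopping, and Parzer and Scherzer [7] prove regularization rates for linear problems.

In state estimation it is known that rotating the sigma points changes the unscented filter [8]. An experimental comparison of square root methods favored the Cholesky factor [9]. We know of no earlier convergence threshold that distinguishes between square roots. The Lyapunov function used below is classical [10], but its use typically assumes bounds on the computed covariance. Here those bounds are proved, uniformly in $\kappa$.

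Several other ingredients have precedents:

- Condition (3) is Campanato's nearness of operators [11]. For differentiable maps and small $\varepsilon$ it implies the tangential cone condition of [12].
- The rotation that defines the conjugate root appears in the ensemble transform filter [13]. Adapting directions to curvature is an old idea in derivative-free optimization [14].
- The factor $\sqrt N$ is familiar from upper bounds on finite difference errors [15].
- The general divergence proof uses a resisting oracle, in the spirit of [16].

## 2. Unscented Kalman Inversion Algorithms

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For $\alpha=1$, the prescription in [1] is $C_0=\Sigma_\omega=\gamma I$. After rescaling parameters and data, we take $C_0=\Sigma_\omega=I$ and $\Sigma_\nu=I$.

### 2.1 The Iteration

Fix a spread $b>0$. The value in [1] is $b=\min\{2,\sqrt N\}$, and none of our constants depends on it.

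- **Prediction step:** set $\widehat C_n=C_{n-1}+I$.
- **Sigma points:** choose $S_n=[s_1,\dots,s_N]$ with $S_nS_n^T=\widehat C_n$, and evaluate
$$y_j^\pm=\mathcal G(m_{n-1}\pm bs_j)-\mathcal G(m_{n-1}).$$
Define $J_n$ by $J_ns_j=(y_j^+-y_j^-)/2b$. Let $Q_n$ have columns $(y_j^++y_j^-)/2b$, and set $R_n=I+Q_nQ_n^T$.
- **Analysis step:**
$$C_n^{-1}=\widehat C_n^{-1}+J_n^TR_n^{-1}J_n,\qquad m_n=m_{n-1}+C_nJ_n^TR_n^{-1}\bigl(y-\mathcal G(m_{n-1})\bigr). \tag{4}$$

This is the information form of the algorithm in [1], whose unscented covariances are $\widehat C_n^{\theta y}=\widehat C_nJ_n^T$ and $\widehat C_n^{yy}=J_n\widehat C_nJ_n^T+R_n$. Extended Kalman inversion (ExKI) is (4) with $J_n=d\mathcal G(m_{n-1})$ and $Q_n=0$.

### 2.2 Square Root Rules

**Definition 1.** A *square root rule* is a map $\mathsf S$ that assigns to each pair $\widehat C\succ0$, $H\succeq0$ a square matrix $S$ with $SS^T=\widehat C$. UKI uses $S_n=\mathsf S(\widehat C_n,J_{n-1}^TJ_{n-1})$. Unless stated otherwise, $J_0=I/\sqrt2$.

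We consider four rules, with ties broken in any fixed way.

- The *Cholesky root* is lower triangular.
- The *symmetric root* is $\widehat C^{1/2}$.
- The *spectral root* has mutually orthogonal eigenvectors of $\widehat C$ as its columns.
- The *conjugate root* makes $S^THS$ diagonal, so that the vectors $J_{n-1}s_j$ are orthogonal.

To compute the conjugate root, multiply any root $S'$ on the right by the matrix of right singular vectors of $J_{n-1}S'$. Under $\theta\mapsto A\theta+c$ we have $\widehat C\mapsto A\widehat CA^T$ and $J\mapsto JA^{-1}$, and $AS$ is conjugate whenever $S$ is. Up to ties, this rule therefore restores affine invariance.

**Lemma 1.** *Assume (3). For $x=S_nz$,*

$$|(J_n-G)x|\le\varepsilon\sum_j|z_j|\,|Gs_j|,\qquad \|Q_n\|\le\varepsilon\|GS_n\|_F. \tag{5}$$

*Proof.* By (3), $|y_j^\pm\mp bGs_j|\le\varepsilon b|Gs_j|$. Hence $(J_n-G)s_j$ and the $j$th column of $Q_n$ both have norm at most $\varepsilon|Gs_j|$. ∎

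The sum in (5) is at most $\sqrt N|Gx|$ when the vectors $Gs_j$ are orthogonal. It can be far larger when they are nearly dependent. This is how the square root enters.

## 3. Theoretical Insights

### 3.1 The Nonlinear Setting

Let $\mathcal K(N,\kappa,\varepsilon)$ consist of the maps that satisfy (3) for some $G$ with

$$\|G\|^2\le\tfrac12,\qquad \|G\|/\sigma_{\min}\le\kappa,$$

where $\sigma_{\min}$ is the least singular value of $G$. The first inequality is a step size condition. It can always be met by reducing $\gamma$, which changes neither $\kappa$ nor $\varepsilon$.

One example of (3) is a linear measurement followed by a nonlinear sensor: $\mathcal G=F\circ G$, where $F-\mathrm{id}$ is $\varepsilon$-Lipschitz. Another is the solution map $\theta\mapsto p$ of a discretized semilinear equation $\mathcal Lp+f(p)=\theta$. If $\ell=\|\mathcal L^{-1}\|\operatorname{Lip}f<1$, it satisfies (3) with $G=\mathcal L^{-1}$ and $\varepsilon=\ell/(1-\ell)$.

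**Definition 2.** The *tolerance* $\varepsilon_*(N,\kappa)$ of a rule is the supremum of those $\varepsilon$ for which $m_n\to\theta^\dagger$ for every $\mathcal G\in\mathcal K(N,\kappa,\varepsilon)$, every $\theta^\dagger$ and every $m_0$, when $\delta=0$.

### 3.2 Convergence

**Theorem 1.** *Let $\mathcal G\in\mathcal K(N,\kappa,\varepsilon)$, and consider any of the following cases:*

*(a) UKI with arbitrary square roots, and $\varepsilon\le1/(100\sqrt{N\kappa})$;*

*(b) UKI with the conjugate root, and $\varepsilon\le1/(200\sqrt N)$;*

*(c) UKI with the spectral root, and $\varepsilon\le1/(1000N)$;*

*(d) ExKI with differentiable $\mathcal G$, and $\varepsilon\le1/40$.*

*Then, for every $m_0$ and $n$,*

$$|m_n-\theta^\dagger|^2\le\frac{2}{\sigma_{\min}}\Bigl(1-\frac{\sigma_{\min}}{800}\Bigr)^n|m_0-\theta^\dagger|^2+\frac{3200\,\delta^2}{\sigma_{\min}^2}.$$

*Proof.* See Appendix A.2. ∎

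**Remark 1.** The rate is proportional to $\sigma_{\min}$, whereas that of gradient descent is proportional to $\sigma_{\min}^2$.

### 3.3 Divergence

**Theorem 2.** *Let $N\ge4$ and $\kappa\ge1$. Suppose that the rule is the Cholesky or the symmetric root, or that $\kappa=1$ and the rule is arbitrary. Then there are a $C^\infty$ map $\mathcal G\in\mathcal K(N,\kappa,50/\sqrt{N\kappa})$ and points $m_0\ne\theta^\dagger$ such that, with exact data,*

$$|m_n-\theta^\dagger|\ge\Bigl(1+\frac1{2\kappa^2}\Bigr)^n|m_0-\theta^\dagger|\qquad\text{for all }n. \tag{6}$$

*If $C_0$ is instead the steady covariance of the linear problem for $G$, there is such a map for which (6) holds at points $m_0$ arbitrarily close to $\theta^\dagger$.*

*Proof.* See Appendix A.3. ∎

The class $\mathcal K$ grows with $\kappa$, so the two theorems give the main result.

**Corollary 1.** *For all $N\ge4$ and $\kappa\ge1$, the tolerance obeys these bounds.*

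| Rule | Lower bound | Upper bound |
|---|---|---|
| Cholesky or symmetric | $1/(100\sqrt{N\kappa})$ | $50/\sqrt{N\kappa}$ |
| Conjugate | $1/(200\sqrt N)$ | $50/\sqrt N$ |
| Spectral | $1/(1000N)$ | $50/\sqrt N$ |
| Every rule | $1/(100\sqrt{N\kappa})$ | $50/\sqrt N$ |

**Remark 2.** In Theorem 2, $J_n$ equals $G$ followed by a reflection. The covariances are exactly those of the linear problem, so monitoring them cannot reveal the failure. ExKI converges on the same maps once $N\kappa$ is large.

**Remark 3.** These are worst-case statements, and the constants are not optimized. Definition 1 does not include rules that are randomized, vary with $n$, or use the residual. The upper bound $50/\sqrt N$ is not claimed for them.

## 4. A Variant with Early Stopping

For an ill-posed problem the term $\delta/\sigma_{\min}$ in Theorem 1 is too large to be useful, and the iteration must be stopped early. We align the sigma points before the first update, so that the first steps do not contaminate weakly observed directions.

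### 4.1 Calibration

Call $J_0$ *calibrated* if $|(J_0-G)x|\le\frac12|Gx|$ for all $x$. When $\varepsilon\le\frac12$, the derivative of $\mathcal G$ at any one point is calibrated. Function values also suffice.

**Proposition 1.** *Let $\mathcal G\in\mathcal K(N,\kappa,\varepsilon)$ with $\varepsilon\le1/(8\sqrt N)$, and set $J^{(0)}=0$. Let $J^{(k+1)}$ be the central difference matrix of $\mathcal G$ at $m_0$, with step $b$, along an orthonormal basis of right singular vectors of $J^{(k)}$. Then $J^{(k)}$ is calibrated for $k\ge\log_2(4/\sigma_{\min})$.*

*Proof.* See Appendix A.4. ∎

### 4.2 Order-Optimal Regularization

Fix $\tau\ge4$, and let $n_*$ be the first $n\ge0$ with $|y-\mathcal G(m_n)|\le\tau\delta$.

**Theorem 3.** *For each $\mu\in[0,1)$ there are $c_\mu,K_\mu>0$, depending only on $\mu$, with the following property. Let $\mathcal G\in\mathcal K(N,\kappa,\varepsilon)$ with $\varepsilon\le c_\mu/\sqrt N$, let $\delta,\rho>0$, and suppose that*

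$$m_0-\theta^\dagger=(G^TG)^{\mu/2}w,\qquad|w|\le\rho.$$

*Then UKI with the conjugate root and a calibrated $J_0$ satisfies*

$$n_*\le K_\mu(\rho/\delta)^{1/(1+\mu)},\qquad|m_{n_*}-\theta^\dagger|\le K_\mu\tau\,\rho^{1/(1+\mu)}\delta^{\mu/(1+\mu)}.$$

*Proof.* See Appendix A.5. ∎

**Remark 4.** This error order is optimal already for linear ill-posed problems [17, Chapter 3]. The method does not need to know $\mu$ or $\rho$, and $\rho$ need not be small.

**Remark 5.** With $\Sigma_\omega=0$, the linear filter is Tikhonov regularization with parameter $1/n$ [1, Theorem 2]. Its worst-case count has order $(\rho/\delta)^{2/(1+\mu)}$. Evolution noise thus gives the square root speedup of the accelerated methods in [17, Chapter 6]. We do not claim that this count is optimal among Newton-type methods.

## 5. Illustrative Example

In two dimensions the Cholesky root can fail from the standard initialization $C_0=I$, with $m_0$ arbitrarily close to the truth. Let $\cot\varphi=\sqrt{8\kappa}$, and set

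$$u=(\sin\varphi,\cos\varphi)^T,\quad v=(\cos\varphi,-\sin\varphi)^T,\quad\sigma=\frac1{\sqrt2\kappa},\quad G=\frac{vv^T}{\sqrt2}+\sigma uu^T.$$

Choose a smooth odd function $\psi$ with $|\psi'|\le3$, such that $\psi(z)=z$ on $[0,\frac12]$ and $\psi(z)=z-2/z$ for $z\ge\frac54$. Define

$$\mathcal G(\theta)=G\theta+\frac{4b}{\sqrt\kappa}\,\psi\Bigl(\frac{v\cdot\theta}{b}\Bigr)u,\qquad\theta^\dagger=0,\qquad y=0.$$

This map satisfies (3) with $\varepsilon=17/\sqrt\kappa$. It is a diffeomorphism, so $0$ is the only critical point of the misfit.

Suppose that $m_{n-1}\in\mathbb Ru$ and that $\widehat C_n$ is the covariance of the linear problem. By (16) below, $\widehat C_n=2(vv^T+huu^T)$ with $1\le h\le\kappa$. Put $z_j=v\cdot s_j$.

The second Cholesky column is parallel to $(0,1)^T$, so $u\cdot s_2=-z_2\cot\varphi$. Since $(u\cdot s_2)^2\le2\kappa$, we get $|z_2|\le\frac12$. The identity $S_nS_n^T=\widehat C_n$ also gives

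$$z_1^2+z_2^2=2,\qquad(u\cdot s_1)z_1+(u\cdot s_2)z_2=0.$$

Thus $|z_1|>\frac54$, and $u\cdot s_j=-\psi(z_j)\cot\varphi$ for both $j$.

Because $4/\sqrt\kappa=2\sigma\cot\varphi$, it follows that $J_n=G-2\sigma uu^T$ and $Q_n=0$. Hence $C_n$ is again the linear covariance, and

$$m_n=(1+\sigma^2u^TC_nu)\,m_{n-1},\qquad u^TC_nu\ge1.$$

Every nonzero $m_0\in\mathbb Ru$ therefore diverges exponentially. For large $\kappa$, the spectral and conjugate roots converge on this problem from every $m_0$, by Theorem 1.

## 6. Conclusion

The square root in UKI has no effect on linear problems, but it determines how much nonlinearity the method can tolerate on ill-conditioned ones. The Cholesky factor loses a factor of order $\sqrt\kappa$ in the worst case, and one singular value decomposition per step recovers it. The analysis is restricted to $\alpha=1$ and to the global condition (3). The exact order of the tolerance of the spectral root remains open.

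## Appendix A. Proof of Theorems

### A.1 Covariance and Energy Estimates

Write $P_n=C_n^{-1}$, $\widehat P_n=\widehat C_n^{-1}$, $L_n=R_n^{-1/2}J_n$ and $E_n=L_n-G$. With the operator monotone function $\phi(p)=p/(1+p)$,

$$\widehat P_n=\phi(P_{n-1}),\qquad P_n=\widehat P_n+L_n^TL_n,\qquad C_n\preceq\widehat C_n\preceq(n+1)I.$$

For $0<\sigma\le1/\sqrt2$, define $p_n=p_n(\sigma)$ by $p_0=1$ and $p_n=\phi(p_{n-1})+\sigma^2$. Since $p_1\le p_0$, this sequence decreases to a limit satisfying $p_\infty^2=\sigma^2(1+p_\infty)$. Hence $\sigma\le p_\infty\le\sqrt2\sigma$. The function $\phi$ is subadditive and $\phi(1/n)=1/(n+1)$, so induction gives $1/(n+1)\le p_n\le p_\infty+1/(n+1)$. Thus

$$\max\Bigl\{\sigma,\frac1{n+1}\Bigr\}\le p_n\le\sqrt2\sigma+\frac1{n+1},\qquad\frac{p_{n-1}}2\le\phi(p_{n-1})\le p_n\le p_{n-1}\le1. \tag{7}$$

Let $\Lambda=(G^TG)^{1/2}$. The precision of the linear filter is $B_n=p_n(\Lambda)$, and (7) implies

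$$|Gx|\le|B_{n-1}x|\le\sqrt2|Gx|+|x|/n. \tag{8}$$

Fix $\beta$ with $\varepsilon\le\beta\le1/40$. We say that step $n$ is *accurate* if

$$|(J_n-G)x|\le\beta|B_{n-1}x|\quad\text{for all }x,\qquad\|Q_n\|\le\beta.$$

In that case $\|R_n^{-1/2}-I\|\le\beta^2$, so

$$|E_nx|\le|(J_n-G)x|+\beta^2|Gx|\le2\beta|B_{n-1}x|. \tag{9}$$

**Lemma 2.** *Suppose that steps $1,\dots,n$ are accurate. Then $\frac12B_n\preceq P_n\preceq2B_n$. Moreover, if $P_nx=\widehat P_n\hat x+L_n^T\xi$ and $d=\xi-L_n\hat x$, then*

$$x=\hat x+C_nL_n^Td,\qquad x^TP_nx\le\hat x^T\widehat P_n\hat x+|\xi|^2-\tfrac29|d|^2. \tag{10}$$

*Proof.* We have $P_0=B_0$. Assume the bounds at $n-1$, and write $B=B_{n-1}$. By (9),

$$\tfrac12G^TG-\tfrac1{12}B^2\preceq L_n^TL_n\preceq2G^TG+\tfrac13B^2.$$

For $0\le p\le1$,

$$\phi(p/2)\ge\tfrac12\phi(p)+\tfrac1{12}p^2,\qquad\phi(2p)\le2\phi(p)-\tfrac13p^2.$$

Since $\phi(B/2)\preceq\widehat P_n\preceq\phi(2B)$, addition gives the bounds at $n$.

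The formula for $x$ is immediate. Completing the square in $(z-\hat x)^T\widehat P_n(z-\hat x)+|L_nz-\xi|^2$ and setting $z=0$ gives

$$x^TP_nx=\hat x^T\widehat P_n\hat x+|\xi|^2-d^T(I+L_n\widehat C_nL_n^T)^{-1}d.$$

Finally, $\widehat C_n\preceq I+2B^{-1}$, so $\|L_n\widehat C_nL_n^T\|\le(1+2\beta)^2\|B^2+2B\|\le\frac72$. ∎

Put $e_n=m_n-\theta^\dagger$, $V_n=e_n^TP_ne_n$ and $r_n=|y-\mathcal G(m_n)|$. By (4),

$$P_ne_n=\widehat P_ne_{n-1}+L_n^T\xi_n,\qquad\xi_n:=R_n^{-1/2}\bigl(y-\mathcal G(m_{n-1})+J_ne_{n-1}\bigr). \tag{11}$$

**Lemma 3.** *If steps $1,\dots,n$ are accurate, then*

$$|\xi_n|\le\delta+2\beta|B_{n-1}e_{n-1}|, \tag{12}$$

$$V_n\le V_{n-1}-\tfrac1{400}|B_{n-1}e_{n-1}|^2-\tfrac18r_{n-1}^2+2\delta^2. \tag{13}$$

*Proof.* Drop the index $n-1$. Conditions (1) and (3) give $|\xi_n|\le\delta+\varepsilon|Ge|+\beta|Be|$, which proves (12).

Apply (10) to (11). Here $|d|^2\ge r^2/(1+\beta^2)$. Also $P-\phi(P)\succeq\frac13P^2$, because $P\preceq2I$. Therefore

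$$V_n\le V_{n-1}-\tfrac13|Pe|^2-\tfrac15r^2+\tfrac32\delta^2+\tfrac3{400}|Be|^2.$$

We have $(1-\varepsilon)|Ge|\le r+\delta$ and $|e|/n\le|Pe|$. So (8) gives $|Be|\le\frac32(r+\delta)+|Pe|$, and hence

$$0\le\tfrac1{100}\bigl(7r^2+7\delta^2+3|Pe|^2-|Be|^2\bigr).$$

Adding the last two displays proves (13). ∎

### A.2 Proof of Theorem 1

Suppose that every step is accurate. Lemma 2 and (7) give

$$|B_ne_n|^2\ge\tfrac12\sigma_{\min}V_n,\qquad V_n\ge\tfrac12\sigma_{\min}|e_n|^2.$$

Then (13) yields $V_n\le(1-\sigma_{\min}/800)V_{n-1}+2\delta^2$, and the theorem follows.

It remains to prove accuracy. In case (d) it follows directly from (3), with $\beta=1/40$. In the other cases we use induction. Assume that the steps before $n$ are accurate, and write $B=B_{n-1}$ and $x=S_nz$. Lemma 2 and (7) give

$$\|GS_n\|_F^2\le\operatorname{tr}\bigl(\Lambda^2(I+2B^{-1})\bigr)\le3N\|G\|,\qquad|z|^2=x^T\widehat P_nx\le2\min\{\sigma_{\min}^{-1},n\}|Bx|^2. \tag{14}$$

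By (5) and the Cauchy–Schwarz inequality,

$$\|Q_n\|\le\varepsilon\sqrt{3N},\qquad|(J_n-G)x|\le\varepsilon\sqrt{6N\min\{\kappa,n\}}\,|Bx|. \tag{15}$$

The first bound is at most $\beta$ in each case below.

**Case (a).** Take $\beta=1/40$. Since $\sqrt6/100<\beta$, (15) proves accuracy.

**Case (b).** Take $\beta=1/40$. For $n=1$, use (15). For $n\ge2$, accuracy of the previous step and (7) give $|(J_{n-1}-G)s|\le|Bs|/20$ for all $s$. Together with (8) and $|s_j|^2\le2n$, this yields

$$|Gs_j|\le2|J_{n-1}s_j|+\sqrt{2/n}.$$

The vectors $J_{n-1}s_j$ are orthogonal. Using (14), we obtain

$$\sum_j|z_j||Gs_j|\le2\sqrt N|J_{n-1}x|+\sqrt{2N/n}\,|z|\le5\sqrt N|Bx|.$$

Since $5\varepsilon\sqrt N\le\beta$, (5) proves accuracy.

**Case (c).** Take $\beta=3/(1000\sqrt N)$. For each vector $v$ of an orthonormal eigenbasis of $\Lambda$, with eigenvalue $\sigma$, put

$$x_k=(I-C_kB_k)v,\qquad W_k=x_k^TP_kx_k,\qquad F_k=|x_k|+\frac{W_k}{\beta p_k(\sigma)}.$$

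We add the claim $F_k\le154\beta$, for every such $v$, to the induction. It holds at $k=0$, where $F_0=0$.

At $k=n-1$ the claim gives $\|I-C_{n-1}B\|_F\le154\beta\sqrt N<\frac12$. Transposing, we find

$$\tfrac12|P_{n-1}s|\le|Bs|\le\tfrac32|P_{n-1}s|\quad\text{for all }s,\qquad\|B\widehat C_n\|\le\tfrac52.$$

For the spectral root the vectors $P_{n-1}s_j$ are orthogonal. Hence

$$\sum_j|z_j||Gs_j|\le\tfrac32\sqrt N|P_{n-1}x|\le3\sqrt N|Bx|,$$

and step $n$ is accurate.

To bound $F_n$, write $p=p_{n-1}(\sigma)$ and $\vartheta=1/(1+p)$. Apply the identity

$$P_n-B_n=(I+P_{n-1})^{-1}(P_{n-1}-B)(I+B)^{-1}+L_n^TE_n+E_n^TG$$

to $v$. The result is

$$P_nx_n=\widehat P_n(\vartheta x_{n-1}+\zeta)+L_n^T\xi,\qquad\zeta=\widehat C_nE_n^TGv,\quad\xi=E_nv.$$

By (9), $|\zeta|\le5\beta p$, $|\xi|\le2\beta p$ and $\|C_nL_n^T\|\le\|L_n\widehat C_n\|\le3$. Now use (10) and the inequality $(s+\zeta)^T(C+I)^{-1}(s+\zeta)\le s^TC^{-1}s+|\zeta|^2$. They give

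$$W_n\le\vartheta^2W_{n-1}+29\beta^2p^2-\tfrac16|d|^2,\qquad|x_n|\le\vartheta|x_{n-1}|+5\beta p+3|d|.$$

We have $3|d|\le|d|^2/(6\beta p_n)+\frac{27}2\beta p_n$ and $p/2\le\vartheta p\le p_n\le p$. Therefore $F_n\le\vartheta F_{n-1}+77\beta p$. Since $1-\vartheta\ge p/2$, we conclude that $F_n\le154\beta$. ∎

### A.3 Proof of Theorem 2

Take $\theta^\dagger=0$ and $y=0$. For a unit vector $u$ chosen below, put

$$\Pi=I-uu^T,\qquad\sigma=\frac1{\sqrt2\kappa},\qquad G=\frac{\Pi}{\sqrt2}+\sigma uu^T,\qquad\widetilde G=G-2\sigma uu^T.$$

**Step 1: the target orbit.** We will arrange that $J_n=\widetilde G$, $Q_n=0$, and $\mathcal G=G$ on the line $\mathbb Ru$. Since $\widetilde G^T\widetilde G=G^TG$ and $p_n(1/\sqrt2)=1$, an orbit with $m_0\in\mathbb Ru$ then satisfies

$$m_n=\Bigl(1+\frac{\sigma^2}{p_n}\Bigr)m_{n-1},\qquad\widehat C_n=2(\Pi+h_nuu^T),\qquad h_n=\frac{1+p_{n-1}^{-1}}2\in[1,\kappa]. \tag{16}$$

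For the last bound, note that $c=1/p_\infty\ge1$ satisfies $c(c+1)=2\kappa^2$, so $h_n^2\le(1+c)^2/4\le\kappa^2$. Since $p_n\le1$, (16) implies (6).

**Step 2: the choice of $u$.** Write the root of $\widehat C=2(\Pi+huu^T)$ as $S=\widehat C^{1/2}O$, where $O$ is orthogonal with columns $o_j$. Let $a=O^Tu$. We choose $u$ so that, at every step of (16),

$$a_j^2\le\tfrac13\ \text{ for all but at most one }j,\qquad ha_j^2\le\frac{3\kappa}{2N}(1-a_j^2)\ \text{ for all }j. \tag{17}$$

Both conditions hold if $a_j^2=1/N$ for all $j$. For the symmetric root $O=I$, and we take $u=(1,\dots,1)^T/\sqrt N$. If $\kappa=1$, the rule always receives the input $(2I,I/2)$. Then $O$ is independent of $n$ and $u$, and we take $u=O(1,\dots,1)^T/\sqrt N$.

For the Cholesky root, choose $u$ so that

$$U_j:=\sum_{i\le j}u_i^2=\frac{j}{j+\kappa(N-j)}.$$

We have $Sa=\sqrt{2h}\,u$. Since $S$ is lower triangular, this identity and $SS^T=\widehat C$ both restrict to the first $j$ coordinates. With $t=h/\kappa\le1$ and $D_j=N-j+tj$, it follows that

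$$\sum_{i\le j}a_i^2=\frac{hU_j}{1+(h-1)U_j}=\frac{tj}{D_j},\qquad a_j^2=\frac{tN}{D_{j-1}D_j}.$$

For $j<N$, the assumption $N\ge4$ gives

$$D_{j-1}D_j\ge(2+tN/2)(1+3tN/4)\ge3tN,$$

so $a_j^2\le\frac13$. Also $D_{j-1}D_j\ge(tN)^2$, so $a_j^2/(1-a_j^2)\le3/(2tN)$. For $j=N$ this ratio equals $1/(t(N-1))$, which is again at most $3/(2tN)$. This proves (17).

**Step 3: geometry of the sigma points.** We have $|Gs_j|\le1$, $\Pi Gs_j=\Pi o_j$ and $u\cdot s_j=\sqrt{2h}\,a_j$. Put $\ell_j=|\Pi o_j|=(1-a_j^2)^{1/2}$, which is positive by (17). Then (17) gives

$$2\sigma|u\cdot s_j|\le\ell_j\sqrt{\frac6{N\kappa}},\qquad|\Pi(o_j\pm o_k)|^2\ge1-2|a_ja_k|\ge1-\frac{2\sqrt2}3>\frac1{25}\quad(j\ne k). \tag{18}$$

**Step 4: the forward map.** Let $m_0=3b\sigma^{-3}u$, and define $m_n$ and $S_n$ from (16). Around each point $G(m_{n-1}\pm bs_j)$, place a ball of radius $b\ell_j/10$.

The balls belonging to one step are disjoint, by (18) and the choice of radii. They miss the line $\mathbb Ru$ and lie within distance $1.1b$ of $Gm_{n-1}$. The points $Gm_n$ are at least $\sigma^3|m_0|=3b$ apart. Thus all the balls are disjoint, and they form a locally finite family.

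In each ball place a smooth bump with central value $\mp2\sigma b\,u\cdot s_j$, whose gradient is at most twice its height divided by the radius. Let $f$ be the sum of the bumps. By (18),

$$|\nabla f|\le\frac{20\sqrt6}{\sqrt{N\kappa}}<\frac{50}{\sqrt{N\kappa}}.$$

So $\mathcal G(\theta)=G\theta+f(G\theta)u$ belongs to the required class. It agrees with $G$ on $\mathbb Ru$, and

$$\mathcal G(m_{n-1}\pm bs_j)=Gm_{n-1}\pm b\widetilde Gs_j.$$

By induction, UKI applied to $\mathcal G$ follows (16).

If $C_0$ is the steady covariance, (16) holds with every $p_n$ replaced by $p_\infty$, and $S_n$ is constant. Let $f$ consist of $2N$ bumps with the same heights and radii, centered at $\pm b\Pi o_j$. Then $\mathcal G(\theta)=G\theta+f(\Pi G\theta)u$ produces this orbit from every $m_0\in\mathbb Ru$. ∎

### A.4 Proof of Proposition 1

We claim that $|(J^{(k)}-G)x|\le\frac14|Gx|+2^{-k}|x|$ for all $x$. This holds for $k=0$, since $\|G\|\le1$.

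If it holds for $k$, each basis vector $o_j$ satisfies $|Go_j|\le\frac43(|J^{(k)}o_j|+2^{-k})$. The vectors $J^{(k)}o_j$ are orthogonal, so (5) gives

$$|(J^{(k+1)}-G)x|\le\tfrac43\varepsilon\sqrt N\bigl(|J^{(k)}x|+2^{-k}|x|\bigr)\le\tfrac16\bigl(\tfrac54|Gx|+2^{1-k}|x|\bigr).$$

This proves the claim for $k+1$. For $k\ge\log_2(4/\sigma_{\min})$ we have $2^{-k}|x|\le\frac14|Gx|$. ∎

### A.5 Proof of Theorem 3

The symbol $\lesssim$ hides constants that depend only on $\mu$. Put $\beta=3c_\mu\le1/40$. We will reduce $c_\mu$ twice below.

If $J_{n-1}$ is calibrated, then $|Gs_j|\le2|J_{n-1}s_j|$. By (5) and orthogonality,

$$|(J_n-G)x|\le2\varepsilon\sqrt N|J_{n-1}x|\le\beta|Gx|.$$

Thus every $J_n$ is calibrated, and induction with (15) shows that every step is accurate. By (9), $|E_nx|\le2\beta|Gx|$. So $L_n=M_nG$, where $M_n=I+E_nG^+$, $G^+$ is the pseudoinverse, and $\|M_n-I\|\le2\beta$.

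For $k<n_*$ we have $r_k>4\delta$. Hence (3) and (13) give

$$|B_ke_k|\ge|Ge_k|\ge\delta,\qquad V_{k+1}\le V_k-\tfrac1{400}|B_ke_k|^2. \tag{19}$$

**Step 1: a variational representation.** Fix a finite $n$ with $1\le n\le n_*$, and regard $L_k$ and $\xi_k$ as given. Then (11) is a linear Kalman filter. Its mean $e_n$ is the last entry $x_n$ of the minimizer of

$$\tfrac12|x_1-e_0|^2+\sum_{k=2}^n|x_k-x_{k-1}|^2+\sum_{k=1}^n|L_kx_k-\xi_k|^2.$$

Let $T$ be the $n\times n$ matrix of the scalar quadratic form $\frac12z_1^2+\sum_{k\ge2}(z_k-z_{k-1})^2$, and let $\Gamma(\sigma)=(T+\sigma^2I)^{-1}$. The normal equations give

$$x_k=\tfrac12\Gamma_{k1}(\Lambda)e_0+\sum_{l=1}^n\Gamma_{kl}(\Lambda)G^Tg_l,\qquad g_l=M_l^T\xi_l+(I-M_l^TM_l)Gx_l. \tag{20}$$

In particular, $|g_l|\le2|\xi_l|+5\beta|Gx_l|$.

**Step 2: kernel bounds.** The rows $l<k$ of $(T+\sigma^2I)\Gamma=I$ give, successively, $\Gamma_{l+1,k}=(1+p_l)\Gamma_{lk}$. Moreover, $1/\Gamma_{kk}$ is the minimum of $z^T(T+\sigma^2I)z$ subject to $z_k=1$. Dropping the terms beyond $k$ and eliminating $z_1,\dots,z_{k-1}$ shows that this minimum is at least $p_k$.

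Since $(1+p_i)p_{i+1}\ge p_i+\sigma^2$, we obtain, for $l\le k$,

$$0\le\Gamma_{kl}\le\frac1{p_k}\prod_{i=l}^{k-1}\frac1{1+p_i}\le\frac1{p_l}\prod_{i=l}^{k-1}\frac1{1+\sigma^2/p_i}\le2l. \tag{21}$$

If $l\le k/2$, then (7) gives

$$\sum_{i=l}^{k-1}\frac{\sigma^2}{p_i}\ge\frac{(k\sigma)^2}{4(k\sigma+1)}\ge\frac{k\sigma-1}4.$$

Since $1+s\ge e^{s/2}$ on $[0,1]$, it follows that $\Gamma_{kl}\le3le^{-k\sigma/8}$. This also holds for $k=l=1$. Therefore

$$\sigma^q\Gamma_{kl}(\sigma)\lesssim l\,k^{-q}\qquad\text{for }0\le q\le2,\quad l\le\max\{1,k/2\}. \tag{22}$$

**Step 3: weighted estimates.** For sequences of length $n$, define

$$\|g\|_*=\max_{1\le k\le n}k^{\mu+1/2}\Bigl(\sum_{l=k}^n|g_l|^2\Bigr)^{1/2}.$$

Since $\mu<1$, the Cauchy–Schwarz inequality on dyadic blocks gives

$$\sum_{l\le k}l|g_l|\lesssim k^{1-\mu}\|g\|_*. \tag{23}$$

Fix $k$. For $j\ge k$, use (20) to split $Gx_j$ into three parts.

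- The term containing $e_0=\Lambda^\mu w$ has norm $\lesssim\rho j^{-1-\mu}$, by (22).
- The sum over $l\le k/2$ has norm $\lesssim j^{-2}k^{1-\mu}\|g\|_*$, by (22) and (23).
- The sum over $l>k/2$ has $\ell^2$ norm in $j$ at most $(\sum_{l>k/2}|g_l|^2)^{1/2}$. This follows by applying $0\preceq\sigma^2\Gamma(\sigma)\preceq I$ in each singular direction.

Taking $\ell^2$ norms over $j\ge k$ gives $\|Gx\|_*\lesssim\rho+\|g\|_*$. For small $c_\mu$, the bound on $|g_l|$ after (20) then yields $\|g\|_*\le\rho+4\|\xi\|_*$.

Split $B_n^{1/2}x_n$ in the same way, with $j=k=n$. Since $p_n^{1/2}\lesssim\sigma^{1/2}+n^{-1/2}$, (22) and (23) bound the first two parts by a multiple of $n^{-\mu-1/2}(\rho+\|g\|_*)$. The third part obeys the same bound, by the Cauchy–Schwarz inequality in each singular direction and

$$p_n\sigma^2\sum_l\Gamma_{nl}^2\le p_n\Gamma_{nn}\le1.$$

With Lemma 2, we conclude that

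$$(n+1)^{\mu+1/2}V_n^{1/2}+\|g\|_*\lesssim\rho+\|\xi\|_*. \tag{24}$$

**Step 4: closing the estimate.** Let $Z_n=\max_{0\le k\le n}(k+1)^{\mu+1/2}V_k^{1/2}$, so that $Z_0\le\rho$. By (19), $\sum_{l=k}^n|B_{l-1}e_{l-1}|^2\le400V_{k-1}$. Hence (12) gives

$$\|\xi\|_*\le\delta n^{1+\mu}+40\beta Z_{n-1}.$$

Insert this into (24), and reduce $c_\mu$ until the coefficient of $Z_{n-1}$ is at most $\frac12$. Induction on $n$ gives

$$Z_n+\|g\|_*\lesssim\rho+\delta n^{1+\mu}\qquad(n\le n_*). \tag{25}$$

**Step 5: stopping index and error.** Put $\lambda=(\delta/\rho)^{1/(1+\mu)}$ and $k=\lfloor1/\lambda\rfloor$. If $n_*>k$, then (25), or $Z_0\le\rho$ when $k=0$, gives $V_k\lesssim\rho^2\lambda^{2\mu+1}=\delta^2/\lambda$. By (19), each further step before stopping lowers $V$ by at least $\delta^2/400$. In all cases, therefore, $n_*\lesssim1/\lambda$.

Now take $n=n_*$, and let $\Pi_\lambda$ be the spectral projection of $\Lambda$ onto $[0,\lambda]$. If $n\ge1$, then (25) gives $\|g\|_*\lesssim\rho$. By (20), (21) and (23),

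$$|\Pi_\lambda e_n|\le\lambda^\mu\rho+2\lambda\sum_{l\le n}l|g_l|\lesssim\lambda^\mu\rho.$$

For $n=0$ this bound follows directly from the source condition. The stopping rule and (3) give $|Ge_n|\le2\tau\delta$, so $|(I-\Pi_\lambda)e_n|\le2\tau\delta/\lambda$. Since $\lambda^\mu\rho=\delta/\lambda=\rho^{1/(1+\mu)}\delta^{\mu/(1+\mu)}$, the theorem follows. ∎
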